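# Concave Frank-Wolfe and Size-Constrained $K$-Means Stop in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lloyd's $K$-means algorithm can take exponentially many iterations, but needs only polynomially many once the data are slightly perturbed. In this work, we determine whether this guarantee survives when constraints couple the assignments of different points. We first prove that the Frank-Wolfe (FW) algorithm, applied to a strongly concave function of perturbed linear features, stops after polynomially many steps on every 0/1 polytope. We then establish polynomial smoothed complexity for $K$-means with lower and upper bounds on the cluster sizes, improving on the known $n^{\mathcal O(dK)}$ bound for $n$ points in $\mathbb R^d$. Under arbitrary constraints and penalties, the complexity is polynomial for each fixed $K$. This restriction cannot be dropped: Viterbi training of a hidden Markov model can take $2^{n^{\Omega(1)}}$ iterations on perturbed planar data.

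## 1 INTRODUCTION

Many unsupervised learning methods alternate between labeling the data and refitting a model. The prototype is Lloyd's $K$-means algorithm. Its worst-case running time is exponential even in the plane (Vattani, 2011). The standard explanation of its practical speed is the theorem of Arthur et al. (2011) that it has polynomial smoothed complexity in the sense of Spielman and Teng (2004).

In applications, the points often cannot be labeled independently. Clusters may have prescribed sizes (Bradley et al., 2000; Malinen and Fränti, 2014), side information may link pairs of points (Basu et al., 2004), or the labels may follow a Markov chain (Juang and Rabiner, 1990). The labeling step then becomes a combinatorial optimization problem, like the linear minimization oracle (LMO) of the FW algorithm. This raises the question studied here: *does polynomial smoothed complexity persist when the nearest-center rule is replaced by a combinatorial oracle?*

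The existing analysis rests on the fact that, in a step of small progress, every point that changes clusters lies near the bisector of two centers. Under constraints this fails, since large gains and losses of different points can cancel. To our knowledge, no polynomial bound was known even for clusters of equal size.

**Contributions.** We answer the question as follows:

- On every 0/1 polytope, unit-step FW reaches an exactly stationary vertex of a strongly concave function of perturbed features in polynomially many steps. The degree of the polynomial does not depend on the number of features (Theorem 4).
- $K$-means with bounds on the cluster sizes has smoothed complexity polynomial in all parameters, including $d$ and $K$ (Theorem 9).
- With arbitrary constraints and penalties, it is polynomial for every fixed $K$ (Theorem 10).
- For growing $K$, it can be exponential in a power of $n$, already for Markov chain constraints (Theorem 11).

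**Relevance.** Sublinear convergence rates bound the time to reach a given tolerance. They do not give useful bounds on the time to reach a fixed point, because a step can make exponentially little progress. Our upper bounds concern exact termination and hold for all initializations simultaneously.

**Setup.** An adversary picks $x_1^*,\dots,x_n^*$ in the unit ball of $\mathbb R^d$. The data $x_i\sim\mathcal N(x_i^*,\sigma^2I)$, with $0<\sigma\le1$, are independent and form the rows of $X$. Before the noise is drawn, the adversary also fixes a non-empty set $\mathcal Z\subseteq[K]^n$ of feasible labelings, where $K\ge2$, a penalty $c\colon\mathcal Z\to\mathbb R$, and an order on $\mathcal Z$ for breaking ties. For centers $\mu=(\mu_a)$, let

$$\Phi(z;X,\mu)=c(z)+\sum_{i=1}^n\|x_i-\mu_{z_i}\|^2. \tag{1}$$

We write $\operatorname{LMO}(\mu)$ for the first minimizer of (1) over $\mathcal Z$. If centers are given only for $a\in J\subseteq[K]$, the minimum is taken over $\mathcal Z\cap J^n$, assumed non-empty. The *clusters* of $z$ are the sets $\{i:z_i=a\}$.

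Fix a failure probability $\delta\in(0,1)$ and a number

$$P\ge \frac{100\,ndK}{\sigma\delta}.$$

Following Beier and Vöcking (2006) and Rademacher and Shu (2020), polynomial smoothed complexity means that, with probability at least $1-\delta$, the number of iterations is bounded by a polynomial in $n,d,K,1/\sigma,1/\delta$. The initialization may depend on the perturbed data.

## 2 RELATED WORK

**Frank-Wolfe Algorithm.** For concave objectives on polytopes, FW terminates finitely (Mangasarian, 1996). The smallest FW gap decays as $\mathcal O(1/t)$ for smooth (Yurtsever and Sra, 2022) and semismooth (Pokojovy et al., 2026) concave objectives. For convex objectives, Rademacher and Shu (2020) prove smoothed polynomial bounds on simplices and show that the usual condition numbers of general polytopes remain exponential after perturbation.

Closest to Theorem 4 is the work of Kelner and Nikolova (2007). They count the vertices of a perturbed projection of an integral polytope and obtain a global minimization algorithm that is polynomial for constant rank. We show that the vertices are far apart, which controls FW at every rank.

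Lemma 2 belongs to the family of isolation and winner-gap lemmas (Mulmuley et al., 1987; Beier and Vöcking, 2006; Röglin and Teng, 2009). Its sequential exposure of coordinates is related to the witness arguments of Moitra and O'Donnell (2012) and Brunsch and Röglin (2015). Its tolerance scales with the distance between the centers being compared, so centers may nearly coincide.

**$K$-means Clustering with Constraints.** For size constraints, the best bound we know of is the worst-case bound $n^{\mathcal O(dK)}$ of Borgwardt et al. (2017). Brüning et al. (2024) ask how far the smoothed analysis of $K$-means carries over to averaging under dynamic time warping, another method with coupled assignments. Their bound is polynomial for a constant number of sequences.

From Arthur et al. (2011) we take transition graphs and the reconstruction of a center from the points entering and leaving its cluster. Lemma 7 adapts an argument of Arthur and Vassilvitskii (2009). The new ingredients in Theorem 9 are the use of dual prices and a rank bound for the resulting system of quadratic equations.

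## 3 FW FOR PERTURBED CONCAVE OBJECTIVES

Let $\mathcal Z\subseteq\{0,1\}^n$ and $c\in\mathbb R^n$, and consider

$$\min_{w\in\operatorname{conv}(\mathcal Z)} f(w),\qquad f(w)=\langle c,w\rangle+\varphi(X^\top w).$$

The concave function $\varphi\colon\mathbb R^d\to\mathbb R$ need not be differentiable. We assume that, for some $\lambda\in(0,1]$, all $u,u'$ and all supergradients $\theta\in\partial\varphi(u)$,

$$\varphi(u')\le\varphi(u)+\langle\theta,u'-u\rangle-\tfrac\lambda2\|u'-u\|^2,\qquad\|\theta\|\le1+\|u\|. \tag{2}$$

The second condition fixes the scale, so $1/\lambda$ acts as a condition number. We use the semismooth FW algorithm of Pokojovy et al. (2026) with zero tolerance.

**Algorithm 1** (Unit-step FW). Start from any $w^{(0)}\in\mathcal Z$. For $t=0,1,\dots$:

1. Choose any $\theta_t\in\partial\varphi(X^\top w^{(t)})$.
2. Let $w^{(t+1)}$ be the first minimizer of $\langle c+X\theta_t,w\rangle$ over $\mathcal Z$.
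3. If the gap $g_t=\langle c+X\theta_t,w^{(t)}-w^{(t+1)}\rangle$ is zero, return $w^{(t)}$.

We develop the tools for general $K$, since Section 4 needs them as well. A Gaussian vector $\zeta\in\mathbb R^r$ with covariance at least $\omega^2I$ satisfies

$$\mathbb P(\|\zeta\|_\infty\le t)\le(t/\omega)^r. \tag{3}$$

For two distinct index sets, the difference of the sums of their points has covariance at least $\sigma^2I$. If both sets are non-empty, the difference of their means has covariance at least $(\sigma/n)^2I$.

For $\tau\le\sigma/2$, we split the noise as $X=Y+\tau G$. Here $Y$ has independent rows $y_i\sim\mathcal N(x_i^*,(\sigma^2-\tau^2)I)$, and $G$ is an independent standard Gaussian matrix. Let $\mathcal B$ be the event that

- $\|Y\|_F,\|G\|_F\le P/2$, and hence $\|X\|_F\le P$;
- distinct index sets have sums, and means when defined, more than $2^{-P/2}$ apart.

By Markov's inequality and (3),

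$$\mathbb P(\mathcal B^c)\le 12nd/P^2+2\cdot4^n(n/\sigma)2^{-P/2}\le2/P.$$

For fixed centers $\mu$, put $\rho(z,z')=\max_i\|\mu_{z_i}-\mu_{z'_i}\|$. Call $z$ and $z'$ *twins* if $\rho(z,z')=0$. Call $z$ *stable* in a set of labelings if every $z'$ in that set satisfies

$$\Phi(z;Y,\mu)\le\Phi(z';Y,\mu)+P^{-3}\rho(z,z').$$

**Lemma 2.** *For deterministic centers $\mu$, the labelings that are stable in $\mathcal Z$ form at most $2$ twin classes in expectation.*

*Proof.* Abbreviate $\Phi(z)=\Phi(z;Y,\mu)$. For a partial labeling $\alpha$, let $\mathcal Z_\alpha$ be the set of its feasible extensions, and let $S_\alpha$ consist of those that are stable in $\mathcal Z_\alpha$.

We grow a tree from the empty partial labeling. A node $\alpha$ is a leaf if all members of $S_\alpha$ are twins. Otherwise, choose $z,z'\in S_\alpha$ and $i$ maximizing $\|\mu_{z_i}-\mu_{z_i'}\|$, and put $a=z_i$, $b=z_i'$. Since $a\ne b$, the index $i$ is not yet labeled. The children of $\alpha$ give $i$ each label $k$ for which a feasible extension exists. A stable labeling remains stable in every subset containing it, so the number of twin classes is at most the number of leaves.

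Let $V_\alpha(i,a)$ be the minimum of $\Phi$ over the members of $\mathcal Z_\alpha$ that give $i$ the label $a$. A minimizer $z^\circ$ of $\Phi$ on $\mathcal Z_\alpha$ belongs to $S_\alpha$. By the maximal choice above,

$$\Phi(z^\circ)\le V_\alpha(i,a)\le\Phi(z)\le\Phi(z^\circ)+P^{-3}\|\mu_a-\mu_b\|.$$

The same holds for $b$ and $z'$. Hence every internal node satisfies

$$|V_\alpha(i,a)-V_\alpha(i,b)|\le P^{-3}\|\mu_a-\mu_b\|,\qquad \mu_a\neq\mu_b. \tag{4}$$

For fixed $\alpha,i,a,b$, the difference in (4) equals $2\langle y_i,\mu_b-\mu_a\rangle$ plus a function of the other unlabeled rows. The rows labeled by $\alpha$ cancel. Given all rows except $y_i$, event (4) therefore has probability at most $P^{-3}/\sigma$.

A node at depth $D$ determines a sequence $(i_j,a_j,b_j,k_j)_{j\le D}$, and there are at most $(nK^3)^D$ such sequences. For a fixed sequence, the $j$-th event (4) does not involve $y_{i_1},\dots,y_{i_{j-1}}$. Integrating over $y_{i_1},y_{i_2},\dots$ in this order bounds the probability of all $D$ events by $(P^{-3}/\sigma)^D$. The expected number of nodes is thus at most $\sum_{D\ge0}(nK^3P^{-3}/\sigma)^D\le2$. ∎

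Call centers $(\mu_a)_{a\in J}$ *tame* if they have norm at most $P^2$ and any two are either equal or at least $2^{-P}$ apart. Call a labeling *regular* if it equals $\operatorname{LMO}(\mu)$ for some tame $\mu$, which may depend on $X$.

**Theorem 3** (Separation of oracle answers). *With probability at least $1-4/P$, the event $\mathcal B$ with $\tau=P^{-6}$ and the following statement both hold. If $A\ne B$ are clusters of regular labelings, possibly different ones, then their sums are at least $P^{-25K}$ apart. So are their means, if both sets are non-empty.*

There are exponentially many labelings, so a direct union bound is too weak. We use the coarse data $Y$ to list $P^{\mathcal O(Kd)}$ candidates containing all regular labelings. The remaining noise $\tau G$ then separates the candidates. It acts in $d$ independent coordinates, which cancels the $d$ in the exponent.

*Proof.* *Step 1: rounding the centers.* Given tame $\mu$, take a rooted minimum spanning tree of its centers. Round the root to a fixed $\tau P^2$-net of the ball of radius $P^2$. Round each edge vector $v$ with $2^j\le\|v\|<2^{j+1}$ to a fixed $\tau2^j$-net of the ball of radius $2^{j+1}$, and leave zero vectors unchanged. Summing along the tree defines centers $\hat\mu$.

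There are at most $(2K)^K$ choices of $J$ and the tree, and at most $2P$ scales $j$. Each net can be chosen with at most $(5/\tau)^d$ points. Hence $\hat\mu$ lies in a deterministic set $\mathcal N$ with

$$|\mathcal N|\le\big(6KP(5/\tau)^d\big)^K\le P^{8Kd}.$$

Every edge on the tree path from $a$ to $b$ has length at most $\|\mu_a-\mu_b\|$. Writing $v=\mu_b-\mu_a$ and $\hat v=\hat\mu_b-\hat\mu_a$, we obtain

$$\|v-\hat v\|\le K\tau\|v\|\le2K\tau\|\hat v\|,\qquad\|\mu_a-\hat\mu_a\|\le2K\tau P^2. \tag{5}$$

*Step 2: the list.* We have $\|x_i-\mu_a\|^2-\|x_i-\mu_b\|^2=\langle v,2x_i-\mu_a-\mu_b\rangle$. On $\mathcal B$, replacing $(x_i,\mu)$ by $(y_i,\hat\mu)$ changes this quantity by at most

$$2K\tau\|\hat v\|\cdot3P^2+\|\hat v\|(\tau P+4K\tau P^2)\le11K\tau P^2\|\hat v\|.$$

Since $11nK\tau P^2\le P^{-3}$, the labeling $z=\operatorname{LMO}(\mu)$ is stable in $\mathcal Z\cap J^n$ for the centers $\hat\mu$.

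Let $z'$ be a stable twin of $z$. Stability gives $c(z')=c(z)$, and (5) gives $\mu_{z_i'}=\mu_{z_i}$ for all $i$. Thus $z'$ also minimizes (1), so $z$ comes first among its stable twins.

Let $\mathcal L$ contain the first member of each class of stable twins, for each $\hat\mu\in\mathcal N$. This list depends only on $Y$, and on $\mathcal B$ it contains every regular labeling. By Lemma 2 and Markov's inequality, $|\mathcal L|\le P^{10Kd}$ with probability at least $1-1/P$.

*Step 3: separation.* Condition on such a $Y$. The labelings in $\mathcal L$ have at most $KP^{10Kd}$ clusters. By (3), the probability over $G$ that two distinct clusters have sums or means within $P^{-25K}$ is at most

$$2K^2P^{20Kd}\big(nP^{-25K}/\tau\big)^d\le2K^2P^{-3d}\le1/P.\qquad∎$$

**Theorem 4** (Smoothed complexity of concave FW). *Let $P=200nd/(\lambda\sigma\delta)$. With probability at least $1-\delta$, Algorithm 1 stops after at most $P^{105}$ updates. This holds simultaneously for all $\varphi$ satisfying (2), all starting vertices and all choices of supergradients.*

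*Proof.* Work on the event of Theorem 3 with $K=2$ and penalty $\langle c,w\rangle$. Put $u_t=X^\top w^{(t)}$. Then $\|u_t\|\le\sqrt nP$ and $\|\theta_t\|\le P^2$. By (2),

$$f(w^{(t+1)})\le f(w^{(t)})-g_t-\tfrac\lambda2\|u_{t+1}-u_t\|^2.$$

In particular, the iterates $w^{(0)},\dots,w^{(T)}$ up to the returned one are distinct.

Since $\|x+\theta/4\|^2-\|x-\theta/4\|^2=\langle x,\theta\rangle$, the vertex $w^{(t+1)}$ is the oracle answer for the centers $\mu_0=\theta_t/4$ and $\mu_1=-\theta_t/4$. These are tame whenever $\|\theta_t\|\ge2^{1-P}$. If two indices $t\ne t'$ violated this inequality, strong concavity would give

$$\|u_t-u_{t'}\|\le\|\theta_t-\theta_{t'}\|/\lambda<2^{-P/2},$$

contradicting $\mathcal B$. So at most one of $w^{(1)},\dots,w^{(T)}$ is not regular. By Theorem 3, at least $T-3$ of the updates after the first decrease $f$ by $\lambda P^{-100}/2$ or more.

For any $w\in\mathcal Z$, the choice of $w^{(1)}$ gives $\langle c,w^{(1)}-w\rangle\le2\sqrt nP^3$. Also $\varphi(u_1)-\varphi(X^\top w)\le2\sqrt nP^3$ by (2). The total decrease after the first update is therefore at most $P^4$, and $T\le3+2P^{104}/\lambda\le P^{105}$. ∎

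**Remark 5.** Perturbation is necessary even for $d=1$. Encode $j\in\{0,\dots,2^m-1\}$ by a 0/1 vector $w$ listing its bits and their pairwise products. Both $j$ and $j^2$ are linear in $w$, so we can arrange $X^\top w=j/2^m$ and $\langle c,w\rangle=(j^2/2-j)/4^m$. For $\varphi(u)=-u^2/2$, Algorithm 1 moves from $j$ to $j+1$. Started at $0$, it visits all $2^m$ vertices.

## 4 CONSTRAINED $K$-MEANS ON PERTURBED DATA

We now turn to clustering. We treat size constraints first, where the structure of the oracle yields a bound polynomial in $K$. We then apply Theorem 3 to arbitrary constraints.

**Algorithm 6** (Constrained $K$-means). Start from any seeds $\mu^{(0)}$. For $t=1,2,\dots$:

1. Let $z^{(t)}=\operatorname{LMO}(\mu^{(t-1)})$.
2. Let $\mu_a^{(t)}$ be the mean of cluster $a$ of $z^{(t)}$. An empty cluster keeps its previous center.
3. Stop if $\mu^{(t)}=\mu^{(t-1)}$.

Write $\Phi_t=\Phi(z^{(t)};X,\mu^{(t)})$, and let $n_a^{(t)}$ denote the cluster sizes. With the gap $g_t=\Phi_t-\Phi(z^{(t+1)};X,\mu^{(t)})\ge0$, expanding the squares gives

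$$\Phi_t-\Phi_{t+1}=g_t+\sum_an_a^{(t+1)}\big\|\mu_a^{(t+1)}-\mu_a^{(t)}\big\|^2. \tag{6}$$

**Size Constraints.** Fix integers $1\le L_a\le U_a$. Let $c=0$, and let $\mathcal Z$ consist of the labelings in which each cluster $a$ has between $L_a$ and $U_a$ points. The oracle is then a transportation problem. Put $\beta=P^{-6}$. The next two lemmas are proved in Supplementary Section A.

**Lemma 7.** *Except with probability $2/P$, the following holds whenever $\|X\|_F\le P$. Any two disjoint non-empty sets of data points that are weakly separated by a hyperplane have means at least $\beta$ apart.*

A *transition graph* $H$ is a directed multigraph on a subset of $[K]$, without loops or isolated vertices, whose $s\ge1$ edges are distinct indices in $[n]$. An edge $i$ from $a$ to $b$ records that point $i$ moves from cluster $a$ to cluster $b$.

Let $e_a\in\{0,\pm1\}^n$ equal $+1$ on the edges entering $a$, $-1$ on those leaving it, and $0$ elsewhere. Let $r_a$ be the sum of its entries, and call $a$ *balanced* if $r_a=0$. A *decoration* of $H$ assigns constants $m_a\in\mathbb R^d$ and $p_a\in\mathbb R$ to each balanced vertex. For an unbalanced vertex, put $m_a=X^\top e_a/r_a$ and $p_a=0$. Each edge $i$ from $a$ to $b$ then defines a polynomial of degree at most two,

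$$h_i(X)=\|x_i-m_a\|^2+p_a-\|x_i-m_b\|^2-p_b.$$

**Lemma 8.** *Suppose that, at a given $X$, every edge $i$ from $a$ to $b$ satisfies $\|m_a-m_b\|\ge\beta/2$ and $|h_i(X)|\le\beta^2/50$. Then there is a set $E$ of at least $s/56$ edges such that*

$$\Big\|\sum_{i\in E}\xi_i\nabla h_i(X)\Big\|_F\ge\frac{\beta}{3n}\|\xi\|\qquad\text{for all }\xi\in\mathbb R^E.$$

**Theorem 9.** *There is an absolute constant $C$ such that, under size constraints and with probability at least $1-\delta$, Algorithm 6 stops within $P^C$ iterations from all seeds.*

We show that a step which moves $s$ points and makes little progress forces $\Omega(s)$ independent coincidences in the data. This pays for a union bound over the transition graph alone, without describing the points that stay in place.

*Proof.* Let $\varepsilon=P^{-10^4}$ and $\tau=\sqrt\varepsilon$. Assume $\mathcal B$ and the conclusion of Lemma 7.

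For $t\ge2$, the centers $\mu^{(t-1)}$ are means of disjoint non-empty sets, so they are distinct. Exchanging two points preserves feasibility. Optimality of $z^{(t)}$ therefore gives $\langle x_i-x_j,\mu_a^{(t-1)}-\mu_b^{(t-1)}\rangle\ge0$ whenever $z_i^{(t)}=a$ and $z_j^{(t)}=b$. By Lemma 7, the centers $\mu^{(t)}$ are pairwise at least $\beta$ apart.

Call a step *slow* if $t\ge2$, $z^{(t+1)}\ne z^{(t)}$ and $\Phi_t-\Phi_{t+1}\le\varepsilon^2$. Since $0\le\Phi_t\le4nP^2$, a run without slow steps has at most $3+4nP^2/\varepsilon^2$ iterations. It remains to bound the probability that a slow step exists.

*Step 1: consequences of a slow step.* Write $z,\mu,n_a$ for the quantities at time $t$, and use primes for time $t+1$. Let $H$ be the transition graph from $z$ to $z'$. Then $r_a=n_a'-n_a$, and (6) gives

$$\|X^\top e_a-r_a\mu_a\|=n_a'\|\mu_a'-\mu_a\|\le\sqrt n\,\varepsilon. \tag{7}$$

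The transportation polytope is integral. By linear programming duality, there are prices $\pi_a$ such that $z_i'$ minimizes $\|x_i-\mu_a\|^2+\pi_a$ over $a$. Moreover, $\pi_a>0$ implies $n_a'=U_a$, and $\pi_a<0$ implies $n_a'=L_a$. Consequently, every summand in

$$g_t=\sum_i\Big(\|x_i-\mu_{z_i}\|^2+\pi_{z_i}-\|x_i-\mu_{z_i'}\|^2-\pi_{z_i'}\Big)+\sum_a\pi_ar_a \tag{8}$$

is non-negative, and hence at most $\varepsilon^2$. In particular, $|\pi_a|\le\varepsilon^2$ at unbalanced vertices.

All clusters of $z'$ are non-empty, so any two prices differ by at most $4P^2$. If an unbalanced vertex exists, it follows that all $|\pi_a|\le5P^2$. Otherwise, we subtract a common constant from the prices to achieve this, which changes no summand of (8).

Let $H$ have $s$ edges and $q$ balanced vertices.

*Step 2: the case $qd\ge s/1000$.* Fix $H$ and a spanning forest. Root each component at an unbalanced vertex if it has one. Every component has at least two vertices, so at least $q/2$ balanced vertices are not roots.

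Condition on all points except those on the parent edges of these vertices. The map from the remaining points to the corresponding vectors $X^\top e_a$ is affine and block triangular, with diagonal blocks $\pm I$. It therefore preserves volume. By the bound on the Gaussian density, (7) holds at all these vertices with probability at most

$$(\sqrt n\,\varepsilon/\sigma)^{qd/2}\le(P\varepsilon)^{s/2000}. \tag{9}$$

*Step 3: the case $qd<s/1000$.* At each balanced vertex, round $\mu_a$ to a point $m_a$ of a fixed $\varepsilon$-net of the ball of radius $P$. Round $\pi_a$ to a multiple $p_a$ of $\varepsilon$. The number of possible decorations is at most

$$\big((3P/\varepsilon)^d\cdot11P^2/\varepsilon\big)^q\le\varepsilon^{-3qd}\le\varepsilon^{-3s/1000}.$$

By Step 1, every vertex satisfies $\|m_a-\mu_a\|\le\sqrt n\,\varepsilon$ and $|p_a-\pi_a|\le\varepsilon$. Thus every edge satisfies $\|m_a-m_b\|\ge\beta/2$ and, by (8), $|h_i(X)|\le P^2\varepsilon$. Lemma 8 provides a set $E$ for which the Jacobian of $h_E=(h_i)_{i\in E}$ at $X$ has smallest singular value at least $\beta/(3n)\ge2P^{-7}$.

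We now linearize at $Y$. The quadratic part $Q_i$ of $h_i$ is a difference of two squared norms, each at most $(1+\sqrt n)^2\|V\|_F^2$ at a matrix $V$. Hence $|Q_i(V)|\le4n\|V\|_F^2$. On $\mathcal B$, the Jacobians at $X$ and $Y$ therefore differ in operator norm by at most $4n^{3/2}\tau P\le P^{-7}$. Also $|Q_i(\tau G)|\le nP^2\varepsilon$. It follows that

$$\sigma_{\min}\big(Dh_E(Y)\big)\ge P^{-7},\qquad\big\|h_E(Y)+\tau Dh_E(Y)[G]\big\|_\infty\le P^3\varepsilon. \tag{10}$$

Fix $H$, the decoration and $E$, and condition on $Y$. By (3), event (10) has probability at most $(P^{10}\sqrt\varepsilon)^{s/56}$.

*Step 4: the union bound.* There are at most $(2nK^2)^s\le P^{2s}$ pairs $(H,E)$ in which $H$ has $s$ edges. The events of Steps 2 and 3 thus have total probability at most

$$\sum_{s\ge1}P^{2s}\Big[(P\varepsilon)^{s/2000}+\varepsilon^{-3s/1000}\big(P^{10}\sqrt\varepsilon\big)^{s/56}\Big]\le2\sum_{s\ge1}P^{-2s}\le\frac1P.$$

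Including $\mathcal B$ and Lemma 7, the failure probability is at most $5/P\le\delta$. ∎

**General Case.** For arbitrary $\mathcal Z$ and $c$, there need not be one price per cluster, and the clusters need not be linearly separable. Theorem 3 requires neither property.

**Theorem 10.** *For any $\mathcal Z$ and $c$, with probability at least $1-\delta$, Algorithm 6 stops within $P^{52K}$ iterations from all seeds.*

*Proof.* Work on the event of Theorem 3. Let $J_t$ be the set of labels used by at least one of $z^{(1)},\dots,z^{(t)}$, with $J_0=\emptyset$. Call $t$ *fresh* if $J_t\ne J_{t-1}$. There are at most $K$ fresh times.

If $t$ is not fresh, then $z^{(t)}$ is also the oracle answer for the centers $(\mu_a^{(t-1)})_{a\in J_{t-1}}$. These are means of non-empty sets of data points, so they are tame on $\mathcal B$. Hence $z^{(t)}$ is regular.

Discard the at most $2K$ steps from $t$ to $t+1$ in which one of the two times is fresh. Also discard the at most $K^2$ steps that recompute a center last computed at a fresh time. Every other non-terminal step replaces the mean of a cluster of a regular labeling by a different such mean. By Theorem 3 and (6), it decreases $\Phi_t$ by at least $P^{-50K}$.

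Let $c_J$ be the minimum of $c$ on $\mathcal Z\cap J^n$. At all non-fresh times with $J_t=J$, optimality of $z^{(t)}$ gives $c_J\le\Phi_t\le c_J+4nP^2$. At most $K$ sets $J$ occur. The number of iterations is therefore at most $4nKP^{50K+2}+K^2+2K+2\le P^{52K}$. ∎

## 5 A LOWER BOUND FOR VITERBI TRAINING

Consider a hidden Markov model with $K$ states, fixed initial and transition probabilities, and emissions $\mathcal N(\mu_a,\frac12I)$. Let $\mathcal Z$ be the set of state paths of positive probability, and let $c(z)$ be the negative log-probability of $z$. Algorithm 6 is then Viterbi training of the emission means. By Theorem 10, it has polynomial smoothed complexity for fixed $K$. For growing $K$, it does not.

**Theorem 11.** *For infinitely many $n$, there are a hidden Markov model with $K\le n^2$ states and $n$ points in the unit disc with the following property. After perturbation with $\sigma=n^{-3}$, with probability $1-o(1)$, there are seeds from which Viterbi training takes $2^{\Omega(n^{1/9})}$ iterations.*

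We use the following result of Vattani (2011). For infinitely many $m$, there are points $v_1,\dots,v_m$, with repetitions, and $k\le m$ seeds in the unit disc such that Lloyd's algorithm changes its assignment in each of its first $2^{\Omega(m)}$ iterations. In these iterations, each point is closer to its nearest center than to any other by at least $2^{-\mathcal O(m)}$. The margin is recorded in Brüning et al. (2024, Observation 14); we have rescaled their instance, whose diameter is $2^{\mathcal O(m)}$.

The idea is to cancel the noise. Random subset sums approximate a target to exponential accuracy (cf. Lueker, 1998), so suitable groups of observations reproduce the points $v_g$. The seeds select these groups, and the Markov chain makes each group move as a unit.

*Proof.* *The data.* Put $\ell=m^2$, $M=m\ell^4$ and $n=2M=2m^9$. The observations are $o_1,x_1,\dots,o_M,x_M$, in this order. Before perturbation, the *markers* $o_j$ are equally spaced on the unit circle, and all $x_j$ are zero. With probability $1-o(1)$, every noise vector has norm at most $n^{-5/2}$. The perturbed markers are then at least $1/n$ apart.

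Divide $[M]$ into $m$ consecutive blocks, and each block into $\ell$ bins of size $\ell^3$. We claim that, with probability $1-o(1)$, each block $g$ contains a set $S_g$ with one index per bin such that

$$\Big\|\sigma^{-1}\sum_{j\in S_g}x_j-v_g\Big\|\le2^{-\ell}. \tag{11}$$

Let $W$ count the successful choices in one block. Each of the $\ell^{3\ell}$ choices succeeds with the same probability $p\ge4^{-\ell}/(2e^2\ell)$, by the density of $\mathcal N(0,\ell I_2)$. Disjoint choices are independent, and at most a fraction $\ell^{-2}$ of all pairs of choices overlap. Given the points of one choice, any different choice succeeds with probability at most $4^{-\ell}/2$. Therefore

$$\frac{\mathbb EW^2}{(\mathbb EW)^2}\le1+\frac{4^{-\ell}}{2\ell^2p}+\frac1{\ell^{3\ell}p}=1+\mathcal O(1/\ell).$$

By Chebyshev's inequality, some block fails with probability $\mathcal O(m/\ell)=o(1)$. This proves the claim.

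*The chain.* For $a\in[k]$ and $j\in[M]$, there are a main state $a$, a marker state $(j,a)$ and a skip state $[j,a]$. We call $a$ their *lane*. There is also an absorbing sink, so $K=nk+k+1$. The initial state is uniform among the states $(1,a)$. Each of the following transitions has probability $1/K$:

- from $(j,a)$ to $a$ and to $[j,a]$;
- from $a$ and from $[j-1,a]$ to $(j,b)$, for $j\ge2$, provided that $b=a$ or $j$ starts a block.

All remaining probability goes to the sink. Paths avoiding the sink have a common penalty of at most $n\log K$, and they occupy marker states exactly at the marker observations. The chain does not depend on the noise.

*The seeds.* Seed the main states at $\sigma/\ell$ times Vattani's seeds, and seed $(j,a)$ at $o_j$. Seed $[j,a]$ at $x_j$ if $j\notin\bigcup_gS_g$. Seed the other skip states and the sink at a point of norm $K$, and call these states *remote*.

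*The run.* We show by induction that all non-main centers stay at their seeds, and that the main centers, multiplied by $\ell/\sigma$, stay within $2^{-\ell}$ of the centers in Vattani's run.

A path that avoids remote states and uses a state $(j,\cdot)$ at each $o_j$ has emission cost at most $4Mn^{-5}=2n^{-4}$. A wrong marker state costs at least $n^{-2}$. A remote state costs at least $(K-2)^2>n\log K+1$ for large $m$. An optimal path therefore uses neither, and so keeps one lane throughout each block.

In lane $a$ of block $g$, the observations in $S_g$ must go to the main state $a$. Every other $x_j$ goes to its skip state at zero cost. This choice is strictly better, since almost surely no $x_j$ equals a main seed or a mean of other observations. The cost of the block is thus $\ell\|\bar x_g-\mu_a\|^2$ plus a constant, where $\bar x_g$ is the mean of $S_g$.

Lanes of different blocks can be chosen independently. By (11) and the induction hypothesis, rescaled distances differ from those in Vattani's run by at most $2\cdot2^{-\ell}$. Since $4\cdot2^{-m^2}$ is below the margin for large $m$, block $g$ takes the lane to which Lloyd's algorithm assigns $v_g$.

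Each non-empty main cluster has an average of the $\bar x_g$ as its new center, because the sets $S_g$ have equal size. Every other non-empty state receives only the observation at its seed. Empty states keep their centers. This completes the induction. The centers cannot become stationary while the next assignment still changes, so the run lasts $2^{\Omega(m)}$ iterations. ∎

## 6 DISCUSSION & IMPLICATIONS

**Discussion.** Polynomial smoothed complexity does not require independent assignments. For FW on perturbed features and for a fixed number of clusters, it follows from the separation of oracle answers, whatever the feasible set. For many clusters, the form of the constraints matters. Size bounds contribute only one price per cluster and preserve the guarantee. A Markov chain can assemble noise-free points from noisy ones and destroys it.

**Practical Implications.** Whenever the oracle is efficient, our iteration bounds are running-time bounds. This covers balanced $K$-means with any number of clusters, Viterbi training with a fixed number of states, and two-class segmentation with a minimum-cut oracle. No stopping tolerance or special seeding is needed for the guarantee.

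**Limitations.** The exponents are very large and have not been optimized. Our upper bounds are tail bounds, whereas Arthur et al. (2011) bound the expectation in the unconstrained case. All results assume an exact oracle. Theorem 11 uses data-dependent seeds, fixed transition probabilities, and the rule that an empty state keeps its mean. It excludes a bound polynomial in $K$ but does not show that the exponent in Theorem 10 must be linear in $K$.

## References

Arthur, D., B. Manthey, and H. Röglin (2011). Smoothed analysis of the $k$-means method. *J. ACM* 58(5).

Arthur, D. and S. Vassilvitskii (2009). Worst-case and smoothed analysis of the ICP algorithm, with an application to the $k$-means method. *SIAM J. Comput.* 39(2).

Basu, S., M. Bilenko, and R. Mooney (2004). A probabilistic framework for semi-supervised clustering. *KDD*.

Beier, R. and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35(4).

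Borgwardt, S., A. Brieden, and P. Gritzmann (2017). An LP-based $k$-means algorithm for balancing weighted point sets. *European J. Oper. Res.* 263(2).

Bradley, P., K. Bennett, and A. Demiriz (2000). Constrained $k$-means clustering. Microsoft Research, MSR-TR-2000-65.

Brüning, F., A. Driemel, A. Ergür, and H. Röglin (2024). On the number of iterations of the DBA algorithm. arXiv:2401.05841.

Brunsch, T. and H. Röglin (2015). Improved smoothed analysis of multiobjective optimization. *J. ACM* 62(1).

Juang, B.-H. and L. Rabiner (1990). The segmental $K$-means algorithm for estimating parameters of hidden Markov models. *IEEE Trans. Acoust. Speech Signal Process.* 38(9).

Kelner, J. and E. Nikolova (2007). On the hardness and smoothed complexity of quasi-concave minimization. *FOCS*.

Lueker, G. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms* 12(1).

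Malinen, M. and P. Fränti (2014). Balanced $k$-means for clustering. *S+SSPR*.

Mangasarian, O. (1996). Machine learning via polyhedral concave minimization. In *Applied Mathematics and Parallel Computing*.

Moitra, A. and R. O'Donnell (2012). Pareto optimal solutions for smoothed analysts. *SIAM J. Comput.* 41(5).

Mulmuley, K., U. Vazirani, and V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica* 7(1).

Pokojovy, M., J. M. Jobe, and S. Lacoste-Julien (2026). Lloyd's $K$-means clustering algorithm is Frank-Wolfe in disguise. arXiv:2607.25190.

Rademacher, L. and C. Shu (2020). The smoothed complexity of Frank-Wolfe methods via conditioning of random matrices and polytopes. arXiv:2009.12685.

Röglin, H. and S.-H. Teng (2009). Smoothed analysis of multiobjective optimization. *FOCS*.

Spielman, D. and S.-H. Teng (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* 51(3).

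Vattani, A. (2011). $k$-means requires exponentially many iterations even in the plane. *Discrete Comput. Geom.* 45(4).

Yurtsever, A. and S. Sra (2022). CCCP is Frank-Wolfe in disguise. *NeurIPS*.

# Supplementary Materials

## A SUPPLEMENTARY PROOFS

### A.1 Proof of Lemma 7

There are at most $(2n+1)^{4d}$ pairs of disjoint non-empty sets with fewer than $4d$ points in total. By (3), the probability that one such pair has means within $\beta$ is at most $(2n+1)^{4d}(n\beta/\sigma)^d\le(P^5\beta)^d\le1/P$.

Now suppose that $A$ and $B$ have at least $4d$ points in total, have means within $\beta$, and are separated by the hyperplane $\langle v,x\rangle=b$ with $\|v\|=1$. Then $|b|\le P$. The average distances of $A$ and $B$ from the hyperplane sum to at most $\beta$, so all their points lie within $n\beta$ of it.

Round $v$ to a fixed $\beta$-net of the unit sphere and $b$ to a multiple of $\beta$. This gives one of at most $(3/\beta)^d\cdot3P/\beta\le(P^2/\beta^2)^d$ fixed hyperplanes, and at least $4d$ data points lie within $2P\beta$ of it. By independence and (3), this has probability at most

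$$(P^2/\beta^2)^d\,(2nP\beta/\sigma)^{4d}\le(P^{10}\beta^2)^d\le1/P.\qquad∎$$

### A.2 Proof of Lemma 8

For a direction $V$ with rows $v_i$, let $\dot m_a=V^\top e_a/r_a$ if $a$ is unbalanced, and $\dot m_a=0$ otherwise. For an edge $i$ from $a$ to $b$,

$$Dh_i(X)[V]=2\langle m_b-m_a,v_i\rangle-2\langle x_i-m_a,\dot m_a\rangle+2\langle x_i-m_b,\dot m_b\rangle. \tag{12}$$

If both endpoints are unbalanced, then $p_a=p_b=0$. One of $\|x_i-m_a\|$ and $\|x_i-m_b\|$ is at least $\beta/4$, and their squares differ by at most $\beta^2/50$. Hence both are at least $\beta/5$. A vertex $a$ of degree one is unbalanced and satisfies $m_a=x_i$, where $i$ is its edge. Its neighbor must therefore be balanced.

*Every gradient has norm at least $\beta/(3n)$.* We distinguish three cases.

- If both endpoints are balanced, the partial gradient in $x_i$ has norm at least $\beta$.
- Suppose that exactly one endpoint, say $a$, is unbalanced. If $\|x_i-m_a\|\le\beta/4$, the partial gradient in $x_i$ has norm at least $\beta/2$. Otherwise $m_a\ne x_i$, so $a$ has another edge $j$. The partial gradient in $x_j$ has norm $2\|x_i-m_a\|/|r_a|\ge\beta/(2n)$.
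- If both endpoints are unbalanced, some edge $j$ has exactly one endpoint in $\{a,b\}$. Otherwise $e_a=-e_b$, which would give $m_a=m_b$. The partial gradient in $x_j$ has norm at least $2\beta/(5n)$.

Call an edge *light* if each of its unbalanced endpoints has degree at most two.

*Case 1: at least $s/8$ edges are light.* The polynomial of a light edge involves at most three data points, and each data point occurs in at most three such polynomials. Each of them therefore shares variables with at most six others. A greedy choice gives a set $E$ of at least $s/56$ edges whose polynomials have disjoint sets of variables. Their gradients are orthogonal, and the claim follows.

*Case 2: fewer than $s/8$ edges are light.* The edge at a vertex of degree one is light. Its other endpoint is balanced and so has degree at least two. Hence fewer than $s/8$ vertices have degree one.

Every edge that is not light meets a vertex of degree at least three, so the degrees of those vertices sum to at least $7s/8$. Since $D/2-1\ge D/6$ for $D\ge3$,

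$$s-|V(H)|=\sum_a\Big(\frac{\deg a}2-1\Big)\ge\frac{7s}{48}-\frac s{16}=\frac s{12}.$$

Let $E$ be the set of edges outside a spanning forest, so that $|E|\ge s/12$. For an edge $i\in E$ from $a$ to $b$, let $\chi_i\in\{0,\pm1\}^n$ be its signed fundamental cycle, with entry $+1$ at $i$. This vector is orthogonal to all incidence vectors and vanishes on $E\setminus\{i\}$. Put

$$V_i=\chi_i\,(m_b-m_a)^\top/\|m_b-m_a\|.$$

Then $\|V_i\|_F\le\sqrt n$, and all $\dot m$ vanish in the direction $V_i$. By (12), $Dh_i(X)[V_i]\ge\beta$ and $Dh_j(X)[V_i]=0$ for $j\in E\setminus\{i\}$. Consequently,

$$\Big\|\sum_{j\in E}\xi_j\nabla h_j(X)\Big\|_F\ge\frac{\beta\|\xi\|_\infty}{\sqrt n}\ge\frac\beta n\|\xi\|.\qquad∎$$
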